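\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Long-time Growth of Malliavin Weights in Score-based Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a nonlinear stochastic differential equation (SDE) can be learned by regression on the Skorokhod integral of the minimal-energy covering vector field. We determine what happens to this regression target as the forward process approaches equilibrium. For ergodic scalar SDEs with additive noise, the target remains bounded in probability, but its $p$-th moment grows exponentially once $p$ exceeds a critical exponent. The exact rate is the height of the horizontal chord of length $p$ in the graph of the moment Lyapunov exponent. The critical exponent is infinite precisely when the stationary density is log-concave. If that density has a tail of order $x^{-\nu}$, the critical exponent is at most $(\nu+1)^2/(4\nu)$, whatever the drift, and generalised Cauchy densities attain this bound. Thus the variance grows exponentially whenever $\nu<3+2\sqrt2$, and the critical exponent of the Cauchy model of Mirafzali et al.\ is $9/8$. In any dimension, one fold point of the drift forces exponential growth of all sufficiently high moments.
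\end{abstract}

\section{Introduction}

A score-based generative model transports data to a prior distribution by a forward SDE, and reverses the transport with the help of the score $\nabla\log p_t$ \cite{song}. For a linear SDE the score is learned by regression on a Gaussian random variable. For a nonlinear SDE, Mirafzali, Gupta, Wyrod, Proske, Venturi and Marinescu \cite{source} replace this variable by a Skorokhod integral, that of the covering vector field built from the inverse Malliavin matrix. They test the method on an SDE with a Cauchy stationary law. They also stress that the noise schedule must be strong enough to bring the process close to that law.

Strengthening the schedule is the same as running the process for longer. This raises a question: does the regression target remain under control while the process equilibrates? There are good reasons to expect so. The covering field has the least energy among all covering fields \cite{companion}. The inverse Malliavin matrix is bounded by a constant at large times. Moreover, the first variation process of an ergodic scalar diffusion with additive noise decays exponentially, almost surely.

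We show that the variance of the target nevertheless grows exponentially in the Cauchy model. For general ergodic scalar drifts we compute the growth rate of every moment of order $p\ge1$. We then find the best critical exponent compatible with a given power tail of the prior, and we show that exponential growth also occurs for coupled systems in any dimension. The growth comes from rare paths along which the flow first expands and then contracts by nearly the same factor.

The closest earlier results concern a fixed horizon or a different estimator. Integrability of the Skorokhod integral at a fixed time is treated in \cite{companion}, and the survey \cite{survey} notes that different covering fields give different variances. Pidstrigach et al.\ \cite{pid} introduce a family of weights, including weights supported on short time windows, and optimise the variance for Brownian motion. Ni \cite{ni} observes that score formulas involving the derivative of the flow may have large variance in chaotic systems, and constructs damped estimators. Sun et al.\ \cite{sun} relate the variance of an adapted Bismut--Elworthy--Li weight to the tangent flow through It\^o's isometry. Assaraf et al.\ \cite{ajlr} use Feynman--Kac semigroups to give sufficient conditions for uniform moment bounds on a tangent process, and observe power tails numerically. Our upper bound uses the same tool, together with the moment Lyapunov exponent \cite{arnold,bax}. That fluctuating finite-time Lyapunov exponents produce large displacements is familiar from shadowing \cite{sgy,tikh}. To our knowledge, neither the growth rate nor an exponential lower bound was known for the weight of \cite{source}. This weight is an anticipating integral containing terms of both signs, so a lower bound has to exclude cancellation.

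Section~\ref{sec:method} states the main theorems, Section~\ref{sec:train} applies them to training, and Section~\ref{sec:summary} discusses their scope. The proofs of the theorems occupy Appendices~\ref{app:lemmas}--\ref{app:multi}.

\section{Methodology}\label{sec:method}

We study the SDE
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dB_t
\end{equation}
in $\R^m$. The drift is smooth, and its derivatives of every positive order are bounded. The initial state is bounded and independent of $B$; it may be a fixed point or a sample from a finite data set. Malliavin derivatives are taken with respect to $B$ only. Scalar noise schedules reduce to \eqref{sde} by a time change (Section~\ref{sec:cauchy}).

Let $Y_t$ be the first variation process, so that $\dot Y_t=\nabla b(X_t)Y_t$ and $Y_0=\mathrm{Id}$. Put
\[
J_{s,t}=Y_tY_s^{-1}=D_sX_t,\qquad \gamma_t=\int_0^tJ_{s,t}J_{s,t}^\top\,ds .
\]

\begin{definition}[Malliavin weight]
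The Malliavin weight at time $T$ is $W_T=(\delta(u_1),\dots,\delta(u_m))$, where $\delta$ is the Skorokhod integral and
\[
u_k(t)=\sum_{j=1}^m(\gamma_T^{-1})_{kj}\,D_tX_T^j .
\]
\end{definition}

The weight is centred, and the density $p_T$ of $X_T$ satisfies $\nabla\log p_T(X_T)=-\E[W_T\mid X_T]$. It is the regression target used for nonlinear SDEs in \cite{source}. Throughout, $T\ge1$ and $p\ge1$, and $c,C$ denote positive constants independent of $T$.

\subsection{Scalar SDEs}

Let $m=1$, and assume that $\exp(2\int_0^xb)$ is integrable. Its normalisation $\mu$ is the stationary density, and we use the same letter for the stationary law.

\begin{definition}[Growth rate and critical exponent]
For $q\in\R$, let
\begin{equation}\label{Lambda}
\Lambda(q)=\sup\Big\{q\int b'f^2\,d\mu-\frac12\int (f')^2\,d\mu:\ f\in C_c^\infty(\R),\ \int f^2\,d\mu=1\Big\}.
\end{equation}
Define
\[
\Gamma(p)=\min_{0\le q\le p}\max\{\Lambda(q),\Lambda(q-p)\},\qquad \kappa=\sup\{q:\Lambda(q)\le0\}.
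\]
\end{definition}

Formula \eqref{Lambda} is the variational expression for the moment Lyapunov exponent, the exponential growth rate of $\E Y_t^q$. The function $\Lambda$ is convex, and it is nonpositive exactly between $0$ and $\kappa$ (Lemma~\ref{lem:shape}). Consequently $\Gamma(p)=0$ for $p\le\kappa$. For $p>\kappa$, the number $\Gamma(p)$ is the height of the horizontal chord of length $p$ in the graph of $\Lambda$, and $0<\Gamma(p)<\Lambda(p)$.

\begin{theorem}[Exact growth rate]\label{thm:rate}
For every $p\ge1$,
\begin{equation}\label{rate}
\lim_{T\to\infty}\frac1T\log\E|W_T|^p=\Gamma(p).
\end{equation}
In addition, the following statements hold.
\begin{enumerate}
\item[(a)] $\E|W_T|^p\le CT^{2p+1}e^{\Gamma(p)T}$. In particular, the growth is at most polynomial for $p\le\kappa$.
\item[(b)] If $\Lambda(1/2)<0$, then $\sup_{T\ge1}\E|W_T|^p<\infty$ for $p<\kappa$. This hypothesis holds if $\liminf_{|x|\to\infty}|b(x)|>0$.
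\item[(c)] The family $(W_T)_{T\ge1}$ is tight.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

By (c), a sample of fixed size does not reveal the growth in \eqref{rate} as $T\to\infty$.

\subsection{Heavy-tailed stationary distributions}

The critical exponent is constrained by the shape of the prior. In part (b) below, the hypothesis says that $\mu$ is a convex measure in the sense of Borell \cite{borell}.

\begin{theorem}[Critical exponent]\label{thm:kappa}
In the setting of Theorem~\ref{thm:rate}, let $\nu>1$.
\begin{enumerate}
\item[(a)] We have $\kappa\ge1$, and $\kappa=\infty$ if and only if $\mu$ is log-concave.
\item[(b)] If $\mu^{-1/\nu}$ is convex, then $\kappa\ge(\nu+1)^2/(4\nu)$.
\item[(c)] If $\liminf_{x\to+\infty}x^\nu\mu(x)>0$, then $\kappa\le(\nu+1)^2/(4\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:kappa}.
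\end{proof}

The bound in (c) is less than $2$ exactly when $\nu<3+2\sqrt2$. For a prior with such a tail, no adjustment of the drift that preserves the tail can prevent exponential growth of the variance. Part (b), applied to $\mu\propto(1+x^2)^{-\nu/2}$, shows that the constant $3+2\sqrt2$ is sharp.

\subsection{SDEs in several dimensions}

If the drift acts separately on each coordinate, then each component of $W_T$ is a scalar weight, and the preceding theorems apply. For coupled drifts there is a local criterion.

\begin{definition}[Fold point]
A point $y\in\R^m$ is a fold point of $b$ if $0$ is an algebraically simple eigenvalue of $\nabla b(y)$, all other eigenvalues have negative real part, and the left and right null vectors $\ell,\zeta$ satisfy $\ell\cdot\nabla^2b(y)(\zeta,\zeta)\ne0$. We do not require $b(y)=0$.
\end{definition}

\begin{theorem}[Coupled drifts]\label{thm:multi}
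Let $m\ge1$, with no assumption of ergodicity.
\begin{enumerate}
\item[(a)] If $\nabla b+\nabla b^\top\le0$ everywhere, then $\E|W_T|^p\le CT^{3p}$ for every $p\ge1$.
\item[(b)] If $b$ has a fold point, there are $c_0,C_0>0$ such that, for every $p\ge1$,
\[
\liminf_{T\to\infty}\frac1T\log\E|W_T|^p\ge c_0p-C_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

For example, every unit vector $y$ is a fold point of the isotropic drift $b(x)=-\alpha x/(1+|x|^2)$, $\alpha>0$. Indeed, $\nabla b(y)=-\frac\alpha2(\mathrm{Id}-yy^\top)$ and $y\cdot\nabla^2b(y)(y,y)=\alpha/2$.

\section{Consequences for training}\label{sec:train}

The smallest mean squared error that any regression function $F$ can attain is
\begin{equation}\label{loss}
\inf_F\E|F(X_T)-W_T|^2=\E|W_T|^2-\E|\nabla\log p_T(X_T)|^2 .
\end{equation}
The last term is bounded in $T$. To see this, restart the SDE at time $T-1$ and form the weight on the last unit of time, in the spirit of the short windows in \cite{pid}. This weight represents the same score, and Lemma~\ref{lem:formula} bounds each of its moments uniformly in the starting point. Hence, for a scalar SDE with $\kappa<2$, the optimal loss \eqref{loss} grows at the exact rate $\Gamma(2)$. The field of least energy then has exponentially larger variance than the field confined to a unit window.

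\subsection{The generalised Cauchy model}\label{sec:cauchy}

The nonlinear forward process of \cite{source} is
\begin{equation}\label{cauchy}
dX_t=-k\beta(t)\frac{X_t-a}{1+(X_t-a)^2}\,dt+\sigma\sqrt{\beta(t)}\,dB_t .
\end{equation}
We allow any positive continuous schedule $\beta$.

\begin{corollary}\label{cor:cauchy}
Let $\alpha=k/\sigma^2>1/2$ and $\tau=\sigma^2\int_0^T\beta(t)\,dt$. The law of the Malliavin weight of \eqref{cauchy} depends on the schedule only through $\tau$. As $\tau\to\infty$, its $p$-th moment grows at most polynomially if
\[
p\le\kappa=\frac{(2\alpha+1)^2}{8\alpha},
\]
and exponentially otherwise. In particular, the variance grows exponentially if and only if $\alpha<\frac32+\sqrt2$.
\end{corollary}

\begin{proof}
Translate by $a$ and use $\sigma^2\int_0^t\beta$ as the new time. This gives \eqref{sde} with $b(x)=-\alpha x/(1+x^2)$ and horizon $\tau$. The change of Brownian motion is induced by a unitary map of the underlying $L^2$ spaces, so it preserves the Malliavin matrix and the weight. Now $\mu\propto(1+x^2)^{-\alpha}$, and $\mu^{-1/(2\alpha)}\propto\sqrt{1+x^2}$ is convex. Both (b) and (c) of Theorem~\ref{thm:kappa} apply with $\nu=2\alpha$, and Theorem~\ref{thm:rate} gives the conclusion.
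\end{proof}

The experiments in \cite{source} have $\alpha=1$, so $\kappa=9/8$. In this case accuracy at the terminal time has a high price. In the new variables, $xb(x)\le0$ implies $|X_\tau|\le|X_0|+2\sup_{t\le\tau}|B_t|$. Testing on the set $\{|x|>C\sqrt{\tau\log\tau}\}$ shows that, for $\tau\ge2$, the total variation distance from the law of $X_\tau$ to the Cauchy prior is at least $c(\tau\log\tau)^{-1/2}$. Therefore, for small $\eps$, any schedule that comes within distance $\eps$ of the prior has a terminal weight of variance at least
\[
\exp\Big(\frac{c}{\eps^2\log(1/\eps)}\Big).
\]

The rate itself is small. Since $b^2-3b'=(3-2x^2)/(1+x^2)^2\ge-1/5$, formula \eqref{form} below gives $\Gamma(2)<\Lambda(2)\le1/10$. The experiments have $\tau=13$, and we do not claim that this asymptotic effect explains the errors reported there.

\subsection{Multimodal priors}

For a prior with several modes, the rate has an explicit limit at small noise.

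\begin{corollary}\label{cor:small}
Consider the scalar SDE $dX_t=b(X_t)\,dt+\sigma\,dB_t$. Assume that $\limsup_{|x|\to\infty}b(x)\operatorname{sgn}x<0$, and that $b$ has finitely many zeros, all simple. Let $\lambda_+$ and $-\lambda_-$ be the largest and smallest values of $b'$ at these zeros, and suppose $\lambda_+>0$. Then the growth rate of the $p$-th moment of the weight satisfies
\[
\lim_{\sigma\to0}\Gamma_\sigma(p)=(p-1)\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} to $X/\sigma$, whose weight is $\sigma W_T$. By \eqref{form}, $-2\Lambda_\sigma(q)$ is the bottom of the spectrum of $-\sigma^2\partial_x^2+\sigma^{-2}b^2+(1-2q)b'$.

We use the harmonic approximation \cite{simon}. Let $V\ge0$ be smooth, bounded away from zero near infinity, and have finitely many zeros, all nondegenerate. Let $U$ be smooth and bounded. Then the bottom of the spectrum of $-\sigma^2\partial_x^2+\sigma^{-2}V+U$ tends to $\min_{V(z)=0}\{\sqrt{V''(z)/2}+U(z)\}$ as $\sigma\to0$.

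It follows that $\Lambda_\sigma(q)$ tends to $-\lambda_-q$ for $q\le0$, to $\lambda_+(q-1)$ for $q\ge1$, and to a nonpositive number in between. By convexity the convergence is locally uniform. The limiting minimum in the definition of $\Gamma$ is attained where $\lambda_+(q-1)=\lambda_-(p-q)$.
\end{proof}

\section{Summary}\label{sec:summary}

For ergodic scalar SDEs and their products, the moment Lyapunov exponent determines the growth rate of each moment of the Malliavin weight. All these rates vanish exactly for log-concave priors. A tail of order $x^{-\nu}$ with $\nu<3+2\sqrt2$ forces exponential growth of the variance. Among drifts with a given power tail, the one chosen in \cite{source} already has the best critical exponent. Within additive-noise models, the remedy is therefore to change the covering field, for instance by restricting it to a bounded time window.

Two questions are left open. For coupled drifts, Theorem~\ref{thm:multi} gives exponential growth but not its rate. For \eqref{cauchy} with $p<\kappa$, we have proved a polynomial bound and have not decided whether it can be replaced by a constant.

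\appendix

\section{Useful lemmas}\label{app:lemmas}

\subsection{The weight in terms of the Malliavin matrix}

The first lemma rearranges the formula of \cite{source}; we derive it directly. Write $L=\sup\|\nabla b\|$ and $\nabla^2b:\gamma=\sum_{i,j}\gamma_{ij}\partial_i\partial_jb$. For integers $0\le j<T$, let $\xi_j$ be the oscillation of $B$ on $[(T-j-1)_+,T-j]$.

\begin{lemma}\label{lem:formula}
We have $\gamma_T\ge e^{-2L}\mathrm{Id}$ and $W_T=N_T+G_T$, where
\begin{gather}
|N_T|\le C\sum_{0\le j<T}\min\{1,\|J_{T-j,T}\|\}\,\xi_j,\label{N}\\
\gamma_TG_T=Q_T-\int_0^TJ_{r,T}\big[\nabla^2b(X_r):\gamma_r\big]\,dr,\qquad
|Q_T|\le C\int_0^T\|J_{r,T}\|^3\|\gamma_r\|^2\,dr.\label{G}
\end{gather}
The constants do not depend on $X_0$. In particular, $\E|N_T|^p\le CT^p$. If $m=1$, put $S_t=\log Y_t=\int_0^tb'(X_s)\,ds$. Then
\begin{equation}\label{G1}
G_T=\int_0^Tb''(X_r)\,v_r\,(2\theta_r-1)\,dr,
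\end{equation}
where
\[
\theta_r=\frac{\int_0^re^{-2S_s}ds}{\int_0^Te^{-2S_s}ds}\in[0,1],\qquad
v_r=\frac{\gamma_rJ_{r,T}}{\gamma_T}=\frac{\theta_r}{J_{r,T}}.
\]
\end{lemma}

\begin{proof}
The contribution of $[T-1,T]$ gives the lower bound on $\gamma_T$. All the variables below are therefore Malliavin smooth, and we may use the rule $\delta(Fu)=F\delta(u)-\langle DF,u\rangle$ \cite[Section 1.3]{nualart}.

Let $e_l$ be the coordinate vectors. Differentiating the equation for $Y$ gives
\[
(D_t^lY_T)w=\int_t^TJ_{r,T}\nabla^2b(X_r)(J_{t,r}e_l,Y_rw)\,dr .
\]
Apply the rule to $D_tX_T=Y_TY_t^{-1}$. The correction is obtained by taking $w=Y_t^{-1}e_l$, summing over $l$ and integrating over $t$. Thus
\[
\delta(DX_T)=Y_T\int_0^TY_r^{-1}dB_r-\int_0^TJ_{r,T}\big[\nabla^2b(X_r):\gamma_r\big]\,dr .
\]
A second application gives $\gamma_TW_T=\delta(DX_T)+Q_T$, with
\[
Q_T^i=\sum_{j,l}(\gamma_T^{-1})_{lj}\Big[D^2X_T^i(DX_T^j,DX_T^l)+D^2X_T^l(DX_T^j,DX_T^i)\Big].
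\]
The derivative of $X_r$ in the direction $DX_T^j$ is $\gamma_rJ_{r,T}^\top e_j$. Hence
\[
D^2X_T(DX_T^j,DX_T^l)=\int_0^TJ_{r,T}\nabla^2b(X_r)\big(\gamma_rJ_{r,T}^\top e_j,\gamma_rJ_{r,T}^\top e_l\big)\,dr .
\]
This proves \eqref{G} with $N_T=\gamma_T^{-1}Y_T\int_0^TY_r^{-1}dB_r$. When $m=1$, it gives $Q_T=2\gamma_T^{-1}\int_0^Tb''(X_r)J_{r,T}^3\gamma_r^2\,dr$. Since $\theta_r=\gamma_rJ_{r,T}^2/\gamma_T$, formula \eqref{G1} follows.

Finally, $N_T$ is the Riemann--Stieltjes integral $\int_0^TU_r\,dB_r$ of the $C^1$ function $U_r=\gamma_T^{-1}J_{r,T}$. We have $\int_0^TU_rU_r^\top dr=\gamma_T^{-1}$ and $\dot U_r=-U_r\nabla b(X_r)$. The second identity shows that $\|U_r\|$ changes by a factor of at most $e^L$ in unit time, and the first then gives $\|U_r\|\le C$. Also $\|U_r\|\le C\|J_{r,T}\|$. Integration by parts on each interval $[(T-j-1)_+,T-j]$ proves \eqref{N}.
\end{proof}

\subsection{The moment Lyapunov exponent}

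From here until Appendix~\ref{app:multi}, we take $m=1$ and assume that $\mu$ exists. Substituting $g=f\sqrt\mu$ in \eqref{Lambda} and integrating by parts gives
\begin{equation}\label{form}
\begin{split}
-2\Lambda(q)&=\inf_{\|g\|_{L^2(dx)}=1}\mathcal E_q(g),\\
\mathcal E_q(g)&=\int\big[(g')^2+2(2q-1)bgg'+b^2g^2\big]dx
=\int\big[(g')^2+(b^2+(1-2q)b')g^2\big]dx .
\end{split}
\end{equation}
By approximation, any compactly supported Lipschitz $g$ is admissible.

\begin{lemma}\label{lem:shape}
The number $\lambda=-\int b'\,d\mu$ is positive. The function $\Lambda$ is finite and convex, vanishes at $0$, is positive on $(-\infty,0)$, and is nonpositive on $[0,1]$. If $p\le\kappa$, then $\Gamma(p)=0$. If $p>\kappa$, there are $q_+\in(\kappa,p)$ and $q_-=q_+-p<0$ such that
\[
\Lambda(q_+)=\Lambda(q_-)=\Gamma(p)>0 .
\]
\end{lemma}

\begin{proof}
Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. Since $\mu'=2b\mu$,
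\[
\int b'\chi_R^2\,d\mu=-2\int b^2\chi_R^2\,d\mu-2\int b\chi_R\chi_R'\,d\mu .
\]
The last integrand is uniformly bounded and tends to zero, because $b$ has at most linear growth. Thus $\lambda=2\int b^2d\mu>0$. Using the normalised $\chi_R$ in \eqref{Lambda} gives $\Lambda(q)\ge-\lambda q$.

The function $\Lambda$ is a supremum of affine functions and is at most $L|q|$. For $q\in[0,1]$ the first integrand in \eqref{form} is nonnegative, so $\Lambda(q)\le0$. If $p\le\kappa$, the choice $q=p$ gives $\Gamma(p)\le0$, while $\Lambda(q-p)\ge0$ for every $q\le p$.

Let $p>\kappa$. The difference $\Lambda(q)-\Lambda(q-p)$ is negative at $q=\kappa$ and positive at $q=p$; let $q_+$ be a zero. By convexity, $\Lambda$ is strictly increasing on $[\kappa,\infty)$ and strictly decreasing on $(-\infty,0]$. Hence $q_+$ attains the minimum defining $\Gamma(p)$.
\end{proof}

Let $\pi(x,y)$ be the transition density at time $1$, and let $\Pp_{x,y}$ be the law of the corresponding diffusion bridge. Write $\mathbb W_{x,y}$ for the Brownian bridge law. Girsanov's theorem and It\^o's formula give
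\begin{equation}\label{bridge}
\pi(x,y)\,\Pp_{x,y}(d\omega)=\frac{e^{-(x-y)^2/2}}{\sqrt{2\pi}}\sqrt{\frac{\mu(y)}{\mu(x)}}\,
\exp\Big(-\frac12\int_0^1(b^2+b')(\omega_r)\,dr\Big)\mathbb W_{x,y}(d\omega).
\end{equation}
We write $\Pp_\mu$ for the law of the stationary process.

\begin{lemma}\label{lem:fk}
The law of $(X_{1+t})_{t\ge0}$ is bounded by $C\Pp_\mu$. For $q,q'\in\R$ and $0\le s\le r\le T$,
\[
\E\big[J_{s,r}^qJ_{r,T}^{q'}\big]\le Ce^{(r-s)\Lambda(q)+(T-r)\Lambda(q')},
\]
with $C$ independent of $s,r,T$.
\end{lemma}

\begin{proof}
Malliavin integration by parts gives $\pi(x,y)=\E_x[\mathbf 1_{\{X_1>y\}}W_1]$. By Lemma~\ref{lem:formula}, this is bounded uniformly in $x,y$. Reversibility gives $\pi(x,y)=\mu(y)\pi(y,x)/\mu(x)$. As $X_0$ is bounded, the first assertion follows.

The Feynman--Kac semigroup $P_t^qf(x)=\E_x[Y_t^qf(X_t)]$ is self-adjoint on $L^2(\mu)$, and by \eqref{Lambda} its norm is $e^{t\Lambda(q)}$. Under $\Pp_\mu$, the expectation in the lemma equals $\langle1,P^q_{r-s}P^{q'}_{T-r}1\rangle_{L^2(\mu)}$, so the bound holds with $C=1$. For the given initial law, replace $s,r$ by $s\vee1,r\vee1$. This changes both sides by bounded factors, and the first assertion applies.
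\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{Upper bounds and tightness}

By \eqref{G1}, $|G_T|\le C\int_0^Tv_r\,dr$. We have both $v_r\le C\gamma_rJ_{r,T}$ and $v_r\le J_{r,T}^{-1}$. Raising these to the powers $q/2$ and $p-q/2$ gives
\[
v_r^p\le C\gamma_r^{q/2}J_{r,T}^{q-p},\qquad 0\le q\le2p .
\]
Moreover, with $j$ ranging over the integers in $[0,r]$,
\[
\gamma_r\le C\sum_jJ_{r-j,r}^2\le C\max_j\,(1+j)^2J_{r-j,r}^2 .
\]
Lemma~\ref{lem:fk} therefore yields
\begin{equation}\label{v}
\E v_r^p\le Ce^{(T-r)\Lambda(q-p)}\sum_{0\le j\le r}(1+j)^qe^{j\Lambda(q)} .
\end{equation}
Take a minimiser $q$ in the definition of $\Gamma(p)$. Since $\Gamma(p)\ge0$, the right side is at most $CT^{p+1}e^{\Gamma(p)T}$. Minkowski's inequality and the bound on $N_T$ prove (a).

If $\Lambda(1/2)<0$, convexity gives $\Lambda<0$ on $(0,\kappa)$. For $p<\kappa$, choose $q$ with $p<q<\min(2p,\kappa)$. Then \eqref{v} is at most $Ce^{-c(T-r)}$, so $G_T$ is bounded in $L^p$. By the Cauchy--Schwarz inequality, the $j$-th term of \eqref{N} has $L^p$ norm at most $C(\E J_{T-j,T}^{1/2})^{1/(2p)}\le Ce^{-cj}$. So $N_T$ is bounded in $L^p$ too. If $|b|$ is bounded away from zero outside a compact interval, then $\mathcal E_{1/2}(g)=\int[(g')^2+b^2g^2]\ge c\int g^2$. This proves (b).

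For (c), put
\[
M_T=\sup_{0\le t\le T}\big(|\log J_{T-t,T}+\lambda t|-\lambda t/6\big).
\]
Under $\Pp_\mu$, reversibility shows that $M_T$ is stochastically bounded by $\sup_{t\ge0}(|S_t+\lambda t|-\lambda t/6)$, which is finite by the ergodic theorem. The first unit of time changes $M_T$ by a bounded amount. By Lemma~\ref{lem:fk}, $(M_T)$ is thus tight for the given initial law. Now $J_{T-t,T}\le e^{M_T-5\lambda t/6}$, and
\[
v_{T-t}\le \frac{C}{J_{T-t,T}}\int_t^TJ_{T-s,T}^2\,ds\le Ce^{3M_T-\lambda t/2}.
\]
Hence $|W_T|\le Ce^{3M_T}(1+\sum_je^{-5\lambda j/6}\xi_j)$, which proves (c).

Finally, the laws of $X_T$ are bounded by $C\mu$, so
\[
\E[W_T\arctan X_T]=\E(1+X_T^2)^{-1}\ge c .
\]
Thus $\E|W_T|^p\ge c$. With (a), this proves \eqref{rate} for $p\le\kappa$.

\subsection{Expansion, contraction and cancellation}

The next lemma is the usual ground-state change of measure from large deviation theory.

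\begin{lemma}\label{lem:tube}
Suppose $0<h<\Lambda(q)$. There are $R>0$ and $s\in\R$, with $qs>0$, such that for every $\eta>0$ and all sufficiently large $t$,
\[
\Pp_\mu\big(|X_r|\le R\text{ and }|S_r-sr|\le\eta t\text{ for all }r\le t\big)\ge c\,e^{(h-qs-|q|\eta)t}.
\]
\end{lemma}

\begin{proof}
By \eqref{Lambda}, we can choose $R$ so that the top Dirichlet eigenvalue $h_R$ of $\frac12\partial_x^2+b\partial_x+qb'$ on $(-R,R)$ exceeds $h$. Let $\psi$ be the positive eigenfunction with $\int\psi^2d\mu=1$, and put $s=\int b'\psi^2d\mu$. Then $qs=h_R+\frac12\int(\psi')^2d\mu>0$.

On paths of length $t$, the measure
\[
d\mathbb Q=\psi(X_0)\psi(X_t)\,e^{qS_t-h_Rt}\,\mathbf 1_{\{\sup_{r\le t}|X_r|<R\}}\,d\Pp_\mu
\]
is the law of the stationary ergodic diffusion on $(-R,R)$ with drift $b+\psi'/\psi$ and invariant law $\psi^2\mu$. For this diffusion $S_r/r\to s$ almost surely. The event in the lemma therefore has $\mathbb Q$-probability tending to $1$. On that event, the displayed density is at most $\|\psi\|_\infty^2e^{(qs+|q|\eta-h)t}$.
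\end{proof}

One free unit of time is enough to prevent cancellation. For a path $\omega$ on $[0,1]$, define
\[
\mathsf Y(\omega)=e^{\int_0^1b'(\omega_s)ds},\qquad
\mathsf A(\omega)=\int_0^1b''(\omega_r)\,e^{\int_0^rb'(\omega_s)ds}\,dr .
\]

\begin{lemma}\label{lem:cancel}
Suppose that $b'$ is not constant, and let $\mathcal I$ be a compact interval. There is $c>0$ such that, for all $x,y\in\mathcal I$ and all $a_0,a_1\in\R$,
\[
\pi(x,y)\ge c,\qquad \Pp_{x,y}\big(|\mathsf A+a_0+a_1\mathsf Y|\ge c\big)\ge c .
\]
\end{lemma}

\begin{proof}
For the constant path at $z$, the pair $(\mathsf Y,\mathsf A)$ equals
\[
\Phi(z)=\Big(e^{b'(z)},\ b''(z)\int_0^1e^{rb'(z)}dr\Big).
\]
Maximising $\pm b'(z)-\eta\sqrt{1+z^2}$ and letting $\eta\downarrow0$ gives sequences along which $b''\to0$ and $b'$ tends to its supremum or infimum. So the closure of $\Phi(\R)$ contains two distinct points of the horizontal axis. It also contains a point off that axis, since $b''\not\equiv0$. Hence there are $z_1,z_2,z_3$ whose images are not collinear.

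A nondegenerate triangle has positive width. We can therefore choose open discs $O_i$ centred at $\Phi(z_i)$, and $c>0$, so that every line has distance at least $c$ from one of the three discs.

Consider the piecewise linear path that goes from $x$ to $z_i$ during $[0,\eta]$, stays there until time $1-\eta$, and then goes to $y$. Since $b',b'',b'''$ are bounded, every path within uniform distance $\eta$ of it satisfies $|(\mathsf Y,\mathsf A)-\Phi(z_i)|\le C\eta$. Fix $\eta$ so small that these values lie in $O_i$. By the Cameron--Martin theorem, this tube has $\mathbb W_{x,y}$-measure bounded below uniformly in $x,y\in\mathcal I$. The density in \eqref{bridge} is bounded below on the tube. Thus
\[
\pi(x,y)\,\Pp_{x,y}\big((\mathsf Y,\mathsf A)\in O_i\big)\ge c,\qquad i=1,2,3 .
\]
Both factors are bounded above, so both are bounded below. Finally, $|\mathsf A+a_0+a_1\mathsf Y|$ is at least the distance from $(\mathsf Y,\mathsf A)$ to the line on which this expression vanishes.
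\end{proof}

\subsection{The lower bound}

Let $p>\kappa$ and $0<h<\Gamma(p)$. Since $\Lambda(p)>0$ and $\int b'd\mu<0$, the function $b'$ takes both signs and is not constant. Apply Lemma~\ref{lem:tube} to the exponents $q_\pm$ of Lemma~\ref{lem:shape}. This gives radii $R_\pm$ and slopes $s_+>0>s_-$. Let $\mathcal I$ be a compact interval containing both intervals $[-R_\pm,R_\pm]$ and the support of $X_0$.

\emph{Step 1: a rare event.} Choose $\tau\in(0,1)$ so that
\[
\rho=s_+\tau,\qquad \eps=s_+\tau+s_-(1-\tau)
\]
satisfy $0<3\eps<\rho$. Here $\eps$ can be arbitrarily small. Let $f$ be the piecewise linear function on $[0,1]$ with $f(0)=0$, $f(\tau)=\rho$ and $f(1)=\eps$. Put $r_0=1+\tau(T-2)$.

Let $E$ be the event that the two pieces of $X$ on $[1,r_0]$ and $[r_0+1,T]$, each shifted to start at time $0$, belong to the events of Lemma~\ref{lem:tube} for $q_+$ and $q_-$ respectively, with $\eta=\eps/8$. Lemma~\ref{lem:cancel} gives $\pi(x,y)\ge c\mu(y)$ on $\mathcal I^2$. By the Markov property, for large $T$,
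\begin{equation}\label{prob}
\Pp(E)\ge c\,e^{(h-q_+\rho-q_-(\eps-\rho)-p\eps/8)T}\ge c\,e^{(h-p\rho-p\eps/8)T}.
\end{equation}
Here we used $q_+-q_-=p$, $|q_\pm|\le p$ and $q_-<0$. Since $|b'|\le L$, the two remaining units of time change $S$ by a bounded amount. On $E$, for large $T$, we therefore have
\begin{equation}\label{tent}
|S_r-Tf(r/T)|\le\eps T/4,\qquad 0\le r\le T .
\end{equation}

\emph{Step 2: the leading term.} Put $H_T=\int_0^Tb''(X_r)e^{S_r}dr$. We have $v_r=e^{S_r-S_T}\theta_r$, and $|\theta(2\theta-1)-1|\le3(1-\theta)$ for $\theta\in[0,1]$. So \eqref{G1} gives
\[
|e^{S_T}G_T-H_T|\le C\int_0^Te^{S_r}(1-\theta_r)\,dr .
\]
We estimate the integrand on $E$ using \eqref{tent}. If $f(r/T)<\eps$, it is at most $e^{5\eps T/4}$. Otherwise $f\ge\eps$ throughout $[r/T,1]$, and since $\int_0^Te^{-2S_s}ds\ge e^{-2L}$,
\[
1-\theta_r\le CTe^{-3\eps T/2},\qquad e^{S_r}\le e^{(\rho+\eps/4)T}.
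\]
As $\rho>3\eps$, it follows that on $E$
\begin{equation}\label{error}
|e^{S_T}G_T-H_T|\le CT^2e^{(\rho-5\eps/4)T}.
\end{equation}

\emph{Step 3: no cancellation.} Condition on the path of $X$ outside $(r_0,r_0+1)$. This determines whether $E$ occurs. On $E$, the missing piece is a diffusion bridge with endpoints in $\mathcal I$. In terms of its functionals $\mathsf Y,\mathsf A$,
\[
e^{-S_{r_0}}H_T=\mathsf A+a_0+a_1\mathsf Y,
\]
where
\[
a_0=\int_0^{r_0}b''(X_r)e^{S_r-S_{r_0}}dr,\qquad a_1=\int_{r_0+1}^Tb''(X_r)e^{S_r-S_{r_0+1}}dr .
\]
Both coefficients are fixed by the conditioning. By Lemma~\ref{lem:cancel}, with conditional probability at least $c$,
\[
|H_T|\ge ce^{S_{r_0}}\ge ce^{(\rho-\eps/4)T}.
\]
For large $T$ this dominates \eqref{error}. Since $S_T\le5\eps T/4$, we then have $|G_T|\ge ce^{(\rho-3\eps/2)T}$. Combining this with \eqref{prob} gives
\[
\E|G_T|^p\ge c\,e^{(h-2p\eps)T}.
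\]
For small $\eps$ the exponent is positive, so $N_T$ is negligible in $L^p$. Letting $\eps\downarrow0$ and then $h\uparrow\Gamma(p)$ completes the proof of \eqref{rate}. \qed

\section{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}

Lemma~\ref{lem:shape} gives $\kappa\ge1$. Log-concavity of $\mu$ means $b'\le0$, and then \eqref{Lambda} gives $\Lambda(q)\le0$ for all $q\ge0$. If $b'>0$ on some interval, a test function supported there shows that $\Lambda(q)\to\infty$ as $q\to\infty$. This proves (a).

For the other parts, set
\[
q_\nu=\frac{(\nu+1)^2}{4\nu},\qquad K=\frac{\nu^2-1}4,\qquad \phi=\mu^{-1/\nu}.
\]
Then $2(2q_\nu-1)=\nu+1/\nu$ and $\phi'/\phi=-2b/\nu$. The first integrand in \eqref{form} factorises. With $g=w\sqrt\phi$, we obtain
\begin{equation}\label{factor}
\mathcal E_{q_\nu}(g)=\int(g'+\nu bg)\Big(g'+\frac{bg}\nu\Big)dx=\int\big[\phi\,(w')^2-2K\phi'ww'\big]dx .
\end{equation}
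Integration by parts turns the right side into $\int[\phi(w')^2+K\phi''w^2]\,dx$. This is nonnegative if $\phi$ is convex, which proves (b).

For (c), we first show that $\kappa\le q_\nu$ under the stronger hypothesis $\phi(x)=o(x)$ as $x\to+\infty$. Observe that
\begin{equation}\label{diverge}
\int_0^\infty\phi^{2K-1}(\phi')^2\,dx=\infty .
\end{equation}
Otherwise the Cauchy--Schwarz inequality would give $\phi(x)^{K+1/2}\le C\sqrt x$ for $x\ge1$. This would imply $\mu(x)\ge cx^{-2\nu/(\nu^2+1)}\ge c/x$, contradicting integrability.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<z<R$, define a continuous function $w$ that vanishes on $(-\infty,-1]$, is linear on $[-1,0]$, and satisfies
\[
w=\phi^K\ \text{ on }[0,z],\qquad w(x)=\phi(z)^K\chi(x/R)\ \text{ for }x\ge z .
\]
The interval $[-1,0]$ contributes to \eqref{factor} a number $C_1$ independent of $z$ and $R$. The interval $[z,R]$ contributes nothing. After integration by parts, the contribution of $[R,2R]$ is
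\[
\int_R^{2R}\phi\,\big[(w')^2+K(w^2)''\big]dx=O\Big(\frac{\phi(z)^{2K}}R\sup_{[R,2R]}\phi\Big),
\]
which tends to zero as $R\to\infty$. Therefore
\[
\lim_{R\to\infty}\mathcal E_{q_\nu}(w\sqrt\phi)=C_1-K^2\int_0^z\phi^{2K-1}(\phi')^2\,dx .
\]
By \eqref{diverge}, this is negative for large $z$. Thus $\Lambda(q_\nu)>0$, and $\kappa\le q_\nu$.

Under the hypothesis of (c), we have $\mu^{-1/\nu'}(x)=o(x)$ for every $\nu'>\nu$. Hence $\kappa\le q_{\nu'}$, and we let $\nu'\downarrow\nu$. \qed

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

In (a), $\|J_{s,t}\|\le1$ and $\|\gamma_r\|\le r$. The assertion follows from Lemma~\ref{lem:formula}.

For (b), let $y$ be a fold point. Scale the null vectors so that
\[
\ell\cdot\zeta=1,\qquad \ell\cdot\nabla^2b(y)(\zeta,\zeta)=1 .
\]

\subsection{The flow near a fold}

Let $\eps>0$ be small and put $n=(T-2)/5$. Let $z(t)$ equal $y+\eps\zeta$ on $[1,1+2n]$ and $y-\eps\zeta$ on $[2+2n,T]$, and interpolate linearly in between. The two long intervals have lengths $2n$ and $3n$. Consider the event
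\[
E=\{|X_t-z(t)|\le\eps^2\text{ for }1\le t\le T\}.
\]
The support theorem on $[0,1]$, followed by Girsanov's theorem and the Brownian small-ball estimate, gives $\Pp(E)\ge e^{-C_0T}$ for large $T$, with $C_0$ depending on $\eps$. We work on $E$.

We use the roughness of exponential dichotomies \cite[Lecture 4]{coppel}, in the following form. Let $A_0$ have no eigenvalue on the imaginary axis, and let $A(t)$ be continuous on a half-line, with $\eta=\sup_t\|A(t)-A_0\|$ sufficiently small. Then $\dot x=A(t)x$ has an exponential dichotomy with constants depending only on $A_0$, and its invariant projections differ from the spectral projections of $A_0$ by $O(\eta)$.

Choose $g>0$ so that the nonzero eigenvalues of $\nabla b(y)$ have real part less than $-2g$. Apply the result to $A_0=\nabla b(y)+g\,\mathrm{Id}$ and $A(t)=\nabla b(X_{t\wedge T})+g\,\mathrm{Id}$ for $t\ge1$. We obtain rank-one projections $\Pi_t=\zeta\ell^\top+O(\eps)$ such that
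\[
J_{s,t}\Pi_s=\Pi_tJ_{s,t},\qquad \|J_{s,t}(\mathrm{Id}-\Pi_s)\|\le Ce^{-g(t-s)},\qquad 1\le s\le t\le T .
\]
Write $\Pi_t=\zeta_t\ell_t^\top$ with $\ell\cdot\zeta_t=1$. Then $\zeta_t=\zeta+O(\eps)$ and $\ell_t=\ell+O(\eps)$. The continuous function $\ell\cdot J_{1,t}\zeta_1$ starts at $1$ and never vanishes; call it $e^{S_t}$. It follows that
\begin{equation}\label{split}
J_{s,t}=e^{S_t-S_s}\zeta_t\ell_s^\top+O(e^{-g(t-s)}),\qquad \ell_t^\top J_{s,t}=e^{S_t-S_s}\ell_s^\top .
\end{equation}
Since $\ell^\top\nabla b(y)=0$,
\[
\dot S_t=\ell\cdot\big(\nabla b(X_t)-\nabla b(y)\big)\zeta_t .
\]
This is $O(\eps)$ everywhere. It equals $\eps+O(\eps^2)$ on the first long interval and $-\eps+O(\eps^2)$ on the second. Fix $\eps$ so small that these two errors are at most $\eps/20$, that $|\dot S_t|\le g/2$, and that
\begin{equation}\label{sign}
\ell_t\cdot\nabla^2b(X_t)(\zeta_t,\zeta_t)\ge\tfrac12,\qquad 1\le t\le T .
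\end{equation}
With $S^*=\max_{[1,T]}S$, we have $|S^*-2\eps n|\le\eps n/10+C$ and $|S_T+\eps n|\le\eps n/4+C$. For large $T$, therefore,
\begin{equation}\label{hump}
S^*+S_T\ge\frac{\eps n}2,\qquad S^*+3S_T\le0,\qquad \min_{1\le s\le r}S_s=\min\{0,S_r\}\ge S_T\quad(1\le r\le T).
\end{equation}

\subsection{Estimating the weight}

Insert \eqref{split} into $\gamma_r=J_{1,r}\gamma_1J_{1,r}^\top+\int_1^rJ_{s,r}J_{s,r}^\top ds$. Because $|\dot S|\le g/2$, the cross terms are bounded, and
\[
\gamma_r=e^{2S_r}I_r\,\zeta_r\zeta_r^\top+O(1),\qquad I_r=\ell_1^\top\gamma_1\ell_1+\int_1^re^{-2S_s}|\ell_s|^2ds\ge c .
\]
Together with \eqref{split} and \eqref{hump}, this gives
\[
\|\gamma_r\|\le CT\max\{1,e^{2S_r}\},\qquad \|J_{r,T}\|\le Ce^{S_T-S_r}\le C,\qquad 1\le r\le T .
\]
For $r\le1$, both norms are bounded by a constant. In particular $\|\gamma_T\|\le CT$. For $r\ge1$, we also have
\[
\|J_{r,T}\|^3\|\gamma_r\|^2\le CT^2\max\{e^{3(S_T-S_r)},e^{3S_T+S_r}\}\le CT^2 .
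\]
Thus $|Q_T|\le CT^3$. For the other term in \eqref{G}, formulas \eqref{split} and \eqref{sign} give
\begin{align*}
\ell_T\cdot\int_0^TJ_{r,T}\big[\nabla^2b(X_r):\gamma_r\big]dr
&=\int_1^Te^{S_T+S_r}I_r\;\ell_r\cdot\nabla^2b(X_r)(\zeta_r,\zeta_r)\,dr+O(T)\\
&\ge ce^{S_T+S^*}-CT .
\end{align*}
By \eqref{G} and \eqref{hump}, $|G_T|\ge cT^{-1}e^{\eps T/10}$ on $E$ for large $T$.

To pass from $G_T$ to $W_T$, note that \eqref{N} gives $|N_T|\le CT\sup_{t\le T}|B_t|$. On $E$, the equation \eqref{sde} gives $|B_t-B_1|\le CT$ for $1\le t\le T$. The event $\{\sup_{t\le1}|B_t|>T\}$ has probability at most $Ce^{-cT^2}$. Hence $|N_T|\le CT^2$ on a subset of $E$ of probability at least $\frac12e^{-C_0T}$, for large $T$. This proves (b) with $c_0=\eps/10$. \qed

\end{document}
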